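\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{An Entropy Bound for Uniformly Strict Equilibrium in Repeated Games with Private Monitoring and Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uniformly strict folk theorem of McLean, Obara and Postlewaite uses public strategies and stops at the pure minmax payoff. We determine how much further private strategies can go under full-support monitoring. Every pure equilibrium gives each player at least an explicit \emph{entropy minmax}, which reflects how fast private signals supply her opponents with secret randomness. Under convex independence, rank and interiority conditions, the bound is exact. For every fixed margin of strictness on the equilibrium path, the equilibrium payoff set converges, as players become patient, to the feasible payoffs above the entropy minmax. The construction uses large finite message sets. Public messages suffice for two players; with more players we also use messages that exclude one player.

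\medskip
JEL Classifications: C72, C73, D82
\end{abstract}

\section{Introduction}

Folk theorems rest on punishments, and the harshest punishments are often random. A player with strict incentives, however, does not randomize. Strictness may therefore limit what a long relationship can achieve, even among very patient players.

McLean, Obara and Postlewaite \cite{mop} (henceforth MOP) prove a folk theorem for perfect public equilibria in which every nontrivial deviation costs at least $\eta$. Their payoffs lie above the pure minmax, which they take to be the appropriate bound for strict incentives without a mediator. They also require each player's action to be an $\eta$-strict stage best response at her best profile and at her minmax profile. For public strategies, neither restriction can be removed. In this paper, we ask how far the payoff set can be enlarged when strategies may depend on private histories.

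A pure strategy can be unpredictable if it depends on signals that the punished player has not seen. But acting on those signals gradually reveals them. If player $i$ plays $a_i$ and her opponents' actions look to her like a draw from $\alpha\in\Delta(A_{-i})$, their stock of secret randomness changes at the rate
\begin{equation}\label{gamma}
\Gamma_i(a_i,\alpha)=H(s_{-i}\mid s_i,a_{-i})-I(a_{-i};s_i).
\end{equation}
Here $s$ is the signal profile, $H$ is entropy and $I$ is mutual information. With $g_i$ denoting the stage payoff, we define the \emph{entropy minmax} by
\begin{equation}\label{w}
w_i=\sup_{\theta\ge0}\ \min_{\alpha\in\Delta(A_{-i})}\ \max_{a_i\in A_i}\
\bigl[g_i(a_i,\alpha)-\theta\,\Gamma_i(a_i,\alpha)\bigr].
\end{equation}
The multiplier $\theta$ is the price of secrecy.

There are two main results, both for full-support monitoring. The first is a lower bound (Theorem \ref{bound}). In every pure Nash equilibrium, whatever the discount factor and the message sets, player $i$ receives at least $w_i$. The second is a matching folk theorem (Theorem \ref{folk}). Under convex independence and rank conditions on the signals, patient players can attain every interior point of the set of feasible payoffs above $w$, with any fixed margin $\eta$ at every information set on the equilibrium path. No best response property is needed. Players report long strings of signals at once. With two players all messages are public, as in MOP. With more players, the punishers also talk out of earshot of the punished player.

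Under these conditions, then, uniform strictness costs exactly as much in the limit as the restriction to pure strategies. The level $w_i$ is strictly below the pure minmax whenever the correlated minmax is. It tends to the pure minmax as monitoring approaches a public structure that distinguishes the opponents' actions (Lemma \ref{compare}).

Our work joins two literatures. Folk theorems with communication are due to Compte \cite{c}, Kandori and Matsushima \cite{km} and Obara \cite{o}, among others. Tomala \cite{t} allows a mediator, and Sugaya \cite{su} dispenses with communication. These theorems do not impose a fixed margin. Gossner and H\"orner \cite{gh} study when imperfect monitoring moves the individually rational level of players who are free to mix.

Entropy as a resource in zero-sum games was studied by Neyman and Okada \cite{no} and Gossner and Vieille \cite{gv}. Valizadeh and Gohari \cite{vg,vg2} allow an exogenous random source to leak to the opponent, and characterize values and approximate equilibria. Gossner and Tomala \cite{gt} let a team generate secret correlation through play. Our lower bound uses the entropy accounting of these papers. In our setting the punished player's unobserved actions affect both the production and the leakage of randomness. Moreover, the punishers must strictly prefer to carry out every step of the procedure that turns their signals into actions.

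For the incentives we borrow delayed revelation from Abreu, Milgrom and Pearce \cite{amp} and from \cite{c,km,o}, scores that separate beliefs from Cr\'emer and McLean \cite{cm}, and the half-space method from \cite{fl,flm}. All the steps are proved below.

\section{Preliminaries}

\subsection{The Repeated Game}

\textbf{Stage Game}

\medskip
There are $n\ge2$ players. Player $i$ has a finite action set $A_i$ and a finite signal set $S_i$, each with at least two elements. An action profile $a\in A$ yields payoffs $g(a)\in\mathbb R^n$ and a signal profile $s\in S$ with probability $p(s|a)$. Throughout, we assume \emph{full support}: $p(s|a)>0$ for all $s$ and $a$. We write $p_i$ and $p_{-i}$ for the marginals on $S_i$ and $S_{-i}$, and $p(\cdot|s_i,a)$ for $i$'s belief about $s_{-i}$.

Let $V=\mathrm{co}\,g(A)$ and $\bar g=\max_{i,a,a'}|g_i(a)-g_i(a')|$. The pure and correlated minmax payoffs are
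\[
v_i^p=\min_{b\in A_{-i}}\max_{a_i}g_i(a_i,b),\qquad
v_i^c=\min_{\alpha\in\Delta(A_{-i})}\max_{a_i}g_i(a_i,\alpha).
\]
Logarithms are natural. By the chain rule, (\ref{gamma}) can be written as
\begin{equation}\label{gamma2}
\Gamma_i(a_i,\alpha)=\sum_{b}\alpha(b)H\bigl(p(\cdot|a_i,b)\bigr)-H\bigl(p_i(\cdot|a_i,\alpha)\bigr).
\end{equation}
At a pure profile, $\Gamma_i(a)$ is the entropy of $s_{-i}$ given $s_i$. Let $\underline h_i>0$ and $\overline h_i$ be its minimum and maximum over $a\in A$.

\medskip
\noindent\textbf{Repetition and Communication}

\medskip
In each period the players act simultaneously, observe their own signals, and then send messages simultaneously. Each player sends a public message. If $n\ge3$, she also sends, for each opponent $i$, a \emph{confidential} message that is heard by everyone except $i$. Message sets are finite. Players observe nothing else, and there is no mediator or randomization device.

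As in MOP, strategies are pure. They may depend on everything the player has observed. Payoffs are $(1-\delta)E\sum_{t\ge1}\delta^{t-1}g(a^t)$.

\subsection{Uniformly Strict Equilibrium}

A player moves at two information sets in each period, one before her action and one before her messages. A change of messages is \emph{trivial} if, given the public history, no later choice of any other player depends on whether the change was made. All other changes of messages, and all changes of action, are \emph{nontrivial deviations}.

\begin{definition}\label{use}
Let $\eta\ge0$. A pure Nash equilibrium is \emph{$\eta$-uniformly strict} if the following holds for every player $i$, period $t$, and period-$t$ information set of $i$ that has positive probability. Every continuation strategy that begins with a nontrivial deviation lowers the conditional expectation of $\sum_{r\ge t}\delta^{r-t}g_i(a^r)$ by at least $\eta$.
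\end{definition}

This extends to private strategies the interim version of strictness mentioned in a footnote of MOP, with the loss measured in the same units. The loss must survive any later deviations, including lies that conceal the first one.

Let $E^\eta(\delta)$ be the set of payoffs of $\eta$-uniformly strict equilibria, over all finite message sets. Then $E^0(\delta)$ is the set of all pure Nash equilibrium payoffs. In particular, it contains the payoffs of MOP's equilibria.

\section{The Entropy Bound}

\subsection{A Bounding Set for Equilibrium Payoffs}

Let $Q=\{v\in V: v_i\ge w_i\text{ for all }i\}$.

\begin{theorem}\label{bound}
For every $\eta\ge0$ and $\delta\in(0,1)$, $E^\eta(\delta)\subseteq E^0(\delta)\subseteq Q$.
\end{theorem}

\begin{proof}
Fix pure strategies for $i$'s opponents and $\theta\ge0$. Let $w_i(\theta)$ be the minmax inside the supremum in (\ref{w}). We construct a reply recursively. Player $i$ always sends the same messages. Let $\mathcal I^t$ be her information at the start of period $t$, and let $\alpha^t$ be the conditional law of $a_{-i}^t$ given $\mathcal I^t$. She chooses $a_i^t$ to maximize $g_i(\cdot,\alpha^t)-\theta\Gamma_i(\cdot,\alpha^t)$. Then
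\[
Eg_i(a^t)\ge w_i(\theta)+\theta E\,\Gamma_i(a_i^t,\alpha^t).
\]

Since all strategies are pure, $\mathcal I^t$ and $a^t$ are functions of the past signal profiles $s^{<t}$. Hence $R_t=H(s^{<t})-H(\mathcal I^t)$ satisfies $R_1=0$ and $0\le R_t\le t\log|S|$. Since $\mathcal I^{t+1}$ includes $(\mathcal I^t,s_i^t)$, we have
\begin{align*}
H(s^{<t+1})-H(s^{<t})&=EH\bigl(p(\cdot|a^t)\bigr),\\
H(\mathcal I^{t+1})-H(\mathcal I^t)&\ge EH\bigl(p_i(\cdot|a_i^t,\alpha^t)\bigr).
\end{align*}
By (\ref{gamma2}), $E\,\Gamma_i(a_i^t,\alpha^t)\ge R_{t+1}-R_t$. Finally,
\[
\sum_{t\ge1}\delta^{t-1}(R_{t+1}-R_t)=(1-\delta)\sum_{t\ge1}\delta^{t-1}R_{t+1}\ge0 .
\]
So the reply earns at least $w_i(\theta)$. An equilibrium payoff is therefore at least $w_i(\theta)$ for every $\theta$.
\end{proof}

The next lemma locates $w_i$ between the familiar minmax payoffs.

\begin{lemma}\label{compare}
Let $q=\min\{1,\underline h_i/\log|A_{-i}|\}$. Then
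\[
v_i^c\le w_i\le v_i^p-q\,(v_i^p-v_i^c).
\]
If $\|p_i(\cdot|a_i,b)-p_i(\cdot|a_i,b')\|_1\ge d>0$ for all $a_i$ and all $b\ne b'$, then also
\[
w_i\ge v_i^p-8\bar g\,\overline h_i/d^2 .
\]
\end{lemma}

\begin{proof}
First, $w_i(0)=v_i^c$. Taking $\alpha$ to be a pure or a correlated minmax profile gives
\[
w_i(\theta)\le v_i^p-\theta\underline h_i,\qquad
w_i(\theta)\le v_i^c+\theta(\log|A_{-i}|-\underline h_i).
\]
Averaging with weights $1-q$ and $q$ gives the upper bound.

For the last claim, fix $\alpha$ and let $\mu=1-\max_b\alpha(b)$. For each $a_i$, all but at most one of the laws $p_i(\cdot|a_i,b)$ are at distance at least $d/2$ from $p_i(\cdot|a_i,\alpha)$. Pinsker's inequality gives $I(a_{-i};s_i)\ge\mu d^2/8$, so $\Gamma_i(a_i,\alpha)\le\overline h_i-\mu d^2/8$. Also $\max_{a_i}g_i(a_i,\alpha)\ge v_i^p-\mu\bar g$. Now take $\theta=8\bar g/d^2$.
\end{proof}

\subsection{Punishments That Reach the Bound}

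In this subsection we ignore the punishers' incentives and let them pool their signals. We write $b$ for $a_{-i}$ and $z$ for $s_{-i}$. A \emph{plan against $i$} of length $L$ is a map $\pi:\bigcup_{t<L}S_{-i}^t\to A_{-i}$. Let $U_i(\tau,\pi)$ be $i$'s expected total payoff over the $L$ periods when she hears no messages and uses the pure strategy $\tau$. Let $U_i^*(\pi)=\max_\tau U_i(\tau,\pi)$.

\begin{definition}[Individual full rank]
For every $i$ and $b\in A_{-i}$, the laws $p_{-i}(\cdot|a_i,b)$, $a_i\in A_i$, are linearly independent.
\end{definition}

\begin{lemma}\label{plan}
Assume individual full rank. For every $i$ and $\epsilon>0$, there is a plan $\pi$ against $i$, of some length $L$, with $U_i^*(\pi)\le L(w_i+\epsilon)$.
\end{lemma}

We first build a random rule that holds down $i$'s payoff without running out of entropy, using Blackwell's approachability argument \cite{b}. We then replace its random draws by fixed functions of past signals.

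\medskip
\begin{proof}
\emph{Step 1: a random rule.} Let
\[
f(a_i,\alpha)=\bigl(g_i(a_i,\alpha)-w_i,\ -\Gamma_i(a_i,\alpha)\bigr)\in\mathbb R^2 .
\]
For each $Y\in\mathbb R^2$, with positive part $Y^+$, choose $\alpha[Y]$ such that
\begin{equation}\label{black}
Y^+\cdot f(a_i,\alpha[Y])\le0\quad\text{for all }a_i .
\end{equation}
If the first coordinate of $Y$ is positive, this is possible by (\ref{w}), with $\theta$ the ratio of the second coordinate of $Y^+$ to the first. Otherwise any pure profile works.

By individual full rank, there is a bounded function $\hat f(b,z,\alpha)$ such that
\[
\sum_zp_{-i}(z|a_i,b)\hat f(b,z,\alpha)=f(a_i,\alpha)\quad\text{for all }a_i,b,\alpha .
\]
Let $B>0$ bound the Euclidean norms of $f$ and $\hat f$. Choose $K$ so large that
\[
K_0=\lceil(3B\sqrt K+1)/\underline h_i\rceil\quad\text{satisfies}\quad BK_0+3B\sqrt K\le K\epsilon/2 .
\]

Play consists of $K_0$ preliminary rounds followed by $K$ main rounds, each of length $\ell$. Thus $L=(K_0+K)\ell$. All limits below are taken as $\ell\to\infty$ and are uniform in $i$'s strategy $\tau$. In the preliminary rounds the punishers play a fixed pure profile. In main round $k$ they draw their profile afresh in each period from $\alpha[Y_{k-1}]$, where $Y_0=0$ and
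\[
Y_k=Y_{k-1}+\frac1\ell\sum_{t\text{ in main round }k}\hat f(b^t,z^t,\alpha[Y_{k-1}]).
\]
Let $\alpha^t$ be the law used in period $t$, and define
\begin{equation}\label{Z}
Z_t=\sum_{r\le t}\bigl[\log p_i(s_i^r|a_i^r,\alpha^r)-\log p(s^r|a^r)\bigr].
\end{equation}

Given the past, $\hat f(b^t,z^t,\alpha^t)$, $g_i(a^t)$ and $Z_t-Z_{t-1}$ have means $f(a_i^t,\alpha^t)$, $g_i(a_i^t,\alpha^t)$ and $\Gamma_i(a_i^t,\alpha^t)$, respectively. All three are bounded. By Doob's inequality, with probability $1-O(\ell^{-1/3})$ all their centered partial sums are at most $\ell^{2/3}$ in norm. Consider this event.

Since $\|Y^+\|$ is the distance from $Y$ to the negative orthant, (\ref{black}) gives
\[
\|Y_k^+\|^2\le\|Y_{k-1}^++Y_k-Y_{k-1}\|^2\le\|Y_{k-1}^+\|^2+B^2+o(1).
\]
Hence $\|Y_k^+\|\le B\sqrt K+o(1)$ for all $k$. An incomplete round adds at most $B\ell$ to the sum of the $f(a_i^t,\alpha^t)$. So over any initial segment of the main rounds, both coordinates of that sum are at most $2B\sqrt K\ell+o(\ell)$. The preliminary rounds contribute at least $K_0\ell\,\underline h_i$ to the sum of the $\Gamma_i$, and at most $BK_0\ell$ to the sum of the $g_i-w_i$. Therefore, with probability tending to one,
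\begin{equation}\label{event}
\sum_{t\le L}g_i(a^t)\le L(w_i+\epsilon/2)\quad\text{and}\quad Z_t\ge\ell\ \text{ for all }t\ge K_0\ell .
\end{equation}

\emph{Step 2: removing the draws.} The \emph{state} $X_t$ after period $t$ has two parts. One is $i$'s history $y\in(A_i\times S_i)^t$. The other is a table that records, for each round and each $(a,s)$, how often $(a,s)$ has occurred in that round. The table determines $\alpha^1,\dots,\alpha^{t+1}$, the total payoff so far, $Z_t$, and $P(X_t)=\prod_{r\le t}p(s^r|a^r)$. There are at most $\Lambda=(\ell+1)^{(K_0+K)|A||S|}$ tables, and hence $e^{O(\ell)}$ states. Write $\alpha_X$ for the value of $\alpha^{t+1}$ at state $X$.

Let $\pi$ agree with the random rule in the preliminary rounds. Suppose that $\pi$ has been defined for the first $t\ge K_0\ell$ periods. Each sequence $\mathbf z\in S_{-i}^t$ then determines $b^1,\dots,b^t$, and so determines $\alpha^{t+1}$. For a state $X$ with history $y$, let $\mathcal C(X)$ be the set of sequences $\mathbf z$ that, together with $y$, produce $X$.

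Draw $\pi(\mathbf z)$ from the law $\alpha^{t+1}$ determined by $\mathbf z$, independently across $\mathbf z$. By Hoeffding's inequality, for given $X$ and $b$ the inequality
\begin{equation}\label{round}
\Bigl|\#\{\mathbf z\in\mathcal C(X):\pi(\mathbf z)=b\}-\alpha_X(b)|\mathcal C(X)|\Bigr|\le\ell\sqrt{|\mathcal C(X)|}
\end{equation}
fails with probability at most $2e^{-2\ell^2}$. For large $\ell$, some realization therefore satisfies (\ref{round}) for all $X$ and $b$. Fix it and continue. This defines a plan $\pi$ without reference to $\tau$.

\emph{Step 3: comparison.} Fix $\tau$, and consider only states whose history is consistent with $\tau$. Under $(\tau,\pi)$, the law of $X_t$ is $\mu_t(X)=P(X)|\mathcal C(X)|$. Call a state \emph{good} if $Z_t\ge\ell$. By (\ref{Z}), a good state has
\[
P(X)\le e^{-\ell}\prod_{r\le t}p_i(s_i^r|a_i^r,\alpha^r).
\]
For a fixed table the $\alpha^r$ are fixed, so these products sum to at most one over the histories consistent with $\tau$. Hence $\sum_{X\text{ good}}P(X)\le\Lambda e^{-\ell}$. By (\ref{round}) and the Cauchy--Schwarz inequality,
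\begin{align*}
&\sum_{X\text{ good}}\sum_b\bigl|\Pr\nolimits_{\tau,\pi}(X_t=X,\ b^{t+1}=b)-\mu_t(X)\alpha_X(b)\bigr|\\
&\qquad\le|A|\,\ell\sum_{X\text{ good}}\sqrt{\mu_t(X)P(X)}\ \le\ |A|\,\ell\sqrt{\Lambda e^{-\ell}}\ =:\rho .
\end{align*}

Let $\nu_t(X)$ be the probability, under the random rule, that $X_t=X$ and that $X_r$ is good for $K_0\ell\le r<t$. Then $\nu_{K_0\ell}=\mu_{K_0\ell}$. Given $(X_t,b^{t+1})$, the next state has the same law under both rules. Therefore
\[
\sum_X\bigl(\nu_{t+1}(X)-\mu_{t+1}(X)\bigr)^+\le\sum_X\bigl(\nu_t(X)-\mu_t(X)\bigr)^++\rho .
\]
By (\ref{event}), the final states with total payoff at most $L(w_i+\epsilon/2)$ have $\nu_L$-measure tending to one. Since $\Lambda$ is polynomial in $\ell$, we have $L\rho\to0$, so their $\mu_L$-measure also tends to one. Stage payoffs are bounded, and the lemma follows for large $\ell$.
\end{proof}

\section{A Uniformly Strict Folk Theorem at the Entropy Bound}

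We now show that the whole interior of $Q$ can be reached with strict incentives. We use two more conditions. The first is the condition of Cr\'emer and McLean \cite{cm}, with a player's action and signal as her type.

\begin{definition}[Convex independence]
For every $i$, $a$ and $s_i$, the belief $p(\cdot|s_i,a)$ is not in the convex hull of the beliefs $p(\cdot|s_i',a_i',a_{-i})$ with $(a_i',s_i')\ne(a_i,s_i)$.
\end{definition}

The second is needed only when $n\ge3$. Its rank requirement is the one in MOP's example of a monitoring structure for their theorem; see also \cite{km}.

\begin{definition}[Third-party full rank]
For every $a$ and $j\ne k$, the $|A_j|+|A_k|-1$ laws of $s_{-jk}$ generated by $a$ and by the unilateral deviations of $j$ and $k$ are linearly independent. Moreover, under $a$, different signals $s_j$ induce different beliefs about $s_{-jk}$.
\end{definition}

All three conditions are open. For $n\ge3$ they hold generically if $|S_{-i}|\ge|A_i||S_i|$ and $|S_{-jk}|\ge|A_j|+|A_k|-1$ for all $i$ and $j\neq k$, since the beliefs in the definition of convex independence are then generically linearly independent. For $n=2$, the two relevant conditions can be met for any action sets.\footnote{Label actions $0,1,\dots$ and let $S_1=S_2=\mathbb Z_k$ with $k>\max_i|A_i|$. Draw $s_1$ from full-support laws that are linearly independent across each player's actions. Let $s_2=s_1$, except that with a small probability $s_2=s_1+1+((a_1+a_2)\bmod(k-1))$. Given the opponent's action, each of a player's beliefs lies inside an edge of the simplex. Each edge contains at most two of them, near opposite ends. So both conditions hold, and they survive a small perturbation to full support.}

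\begin{theorem}\label{folk}
Assume individual full rank and convex independence. If $n\ge3$, assume third-party full rank as well. For every $\eta\ge0$ and every compact $W_0\subseteq\mathrm{int}\,Q$, there are finite message sets and $\underline\delta<1$ such that, for all $\delta\in(\underline\delta,1)$, every point of $W_0$ is the payoff of an $\eta$-uniformly strict equilibrium. Consequently, if $\mathrm{int}\,Q\ne\emptyset$, then $E^\eta(\delta)\to Q$ in Hausdorff distance as $\delta\to1$, for every $\eta\ge0$.
\end{theorem}

The proof proceeds through several lemmas. Fix $\eta$ and the assumptions of the theorem.

A \emph{scheme} consists of a length $T$, finite message sets for each of the $T$ periods, a pure strategy profile for those periods, and a transfer $x(m)\in\mathbb R^n$ that depends on the public messages $m$ of period $T$. A singleton message set means silence. Player $i$'s payoff in the scheme is $\sum_{t\le T}g_i(a^t)+x_i(m)$. The \emph{value} $u$ of the scheme is the expected payoff vector divided by $T$.

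A scheme is \emph{strict} if, at each information set of positive probability, every continuation that begins with a deviation loses at least $\eta+1$. Conditioning on the first deviation shows that the profile is then a Nash equilibrium of the $T$-period game.

\begin{lemma}\label{decomp}
Suppose that $\mathrm{int}\,Q\ne\emptyset$ and that, for every unit vector $\lambda$ and $\epsilon>0$, some strict scheme satisfies
\begin{equation}\label{dir}
\lambda\cdot x(m)\le0\ \text{ for all }m,\qquad \lambda\cdot u\ge\max_{v\in Q}\lambda\cdot v-\epsilon .
\end{equation}
Then the conclusion of Theorem \ref{folk} holds.
\end{lemma}

\begin{proof}
We may take $W_0$ to be convex. Choose $r>0$ such that the closed $r$-neighborhood $W$ of $W_0$ lies in $\mathrm{int}\,Q$. For each $\lambda$ there is a scheme for which $d(v,m)=x(m)+T(v-u)$ satisfies $\lambda\cdot d(v,m)<0$ for all $v\in W$ and all $m$. By compactness of $W$ and of the sphere, there are finitely many schemes and $\gamma>0$ such that, for each $\lambda$, one of them has $\lambda\cdot d\le-2\gamma$ throughout.

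For each of these schemes, define the continuation payoff $v'(m)=v+(1-\delta)d_\delta(v,m)$, where
\[
d_\delta(v,m)=\delta^{-T}\Bigl(x(m)-E\Bigl[x+\sum_{t\le T}\delta^{t-1}g(a^t)\Bigr]+\frac{1-\delta^T}{1-\delta}\,v\Bigr).
\]
Then
\begin{equation}\label{promise}
v=(1-\delta)E\sum_{t\le T}\delta^{t-1}g(a^t)+\delta^TEv'(m),
\end{equation}
and $d_\delta\to d$ uniformly as $\delta\to1$.

Write $v\in W$ as $v^0+r'\lambda$ with $v^0\in W_0$, $0\le r'\le r$ and $\|\lambda\|=1$. Assign to $v$ the scheme for $\lambda$. For large $\delta$ and a constant $C$,
\[
\|v'(m)-v^0\|^2\le r'^2-2r'\gamma(1-\delta)+C(1-\delta)^2 .
\]
The right side is convex in $r'$, and for large $\delta$ it is at most $r^2$ at both $r'=0$ and $r'=r$. So $v'(m)\in W$, with a threshold for $\delta$ that does not depend on $v$ or $m$.

Starting from $v$, play its scheme for one block of $T$ periods, then the scheme of $v'(m)$, and so on. Take message sets that are large enough for all the schemes, and interpret messages through fixed surjections onto the sets of the current scheme. A change of message that preserves its interpretation is trivial. By (\ref{promise}) and the boundedness of $W$, this profile has payoff $v$.

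Up to a constant and the factor $1-\delta$, a player's payoff from a block and its continuation is $\sum_{t\le T}\delta^{t-1}g_i(a^t)+x_i(m)$. For large $\delta$ this is within $1/4$ of her payoff in the scheme on every play, so deviations within the block lose more than $\eta$. From the start of a block, her opponents' behavior depends on the past only through the current point of $W$. By the one-deviation principle applied to blocks, she cannot improve on the continuation payoff, whatever she did earlier. So the profile is a Nash equilibrium. Expressing a loss in the units of the period of the deviation only enlarges it, and Definition \ref{use} is satisfied.

Convergence follows from Theorem \ref{bound}, because a compact convex set with nonempty interior is the closure of its interior.
\end{proof}

The next lemma provides a test of a player's whole private history, even when her opponents' actions depend on their signals. Fix a plan $\pi$ against $i$ of length $L$. After the history $y=(a_i^t,s_i^t)_{t\le L}$, whatever her strategy, her belief about $\mathbf z\in S_{-i}^L$ is
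\[
\beta_y(\mathbf z)\ \propto\ \prod_{t\le L}p\bigl(s_i^t,z^t\,|\,a_i^t,\pi(z^1,\dots,z^{t-1})\bigr).
\]

\begin{lemma}\label{score}
There are $c\in(0,1)$ and a score $\phi(\hat y,\mathbf z)\in[-1,1]$ such that, for all $y,\hat y\in(A_i\times S_i)^L$, the mean of $\phi(\hat y,\cdot)$ under $\beta_y$ is zero if $\hat y=y$ and at most $-c$ otherwise.
\end{lemma}

\begin{proof}
The proof is in the Appendix.
\end{proof}

For $L=1$ and $\pi\equiv b$, we denote the score by $\phi_i^b$. We take one constant $c$ for all these one-period scores.

Suppose that a plan is restarted several times, with no messages to $i$. The probability of a play then factors across the repetitions. So, given $i$'s entire history $(y_1,y_2,\dots)$, the opponents' sequences $\mathbf z_1,\mathbf z_2,\dots$ are independent with laws $\beta_{y_1},\beta_{y_2},\dots$. We use this fact in the next two lemmas. The first gives a player strict incentives through rewards alone, while paying her barely more than her best reply would earn.

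\begin{lemma}\label{reward}
Suppose that $i$'s opponents repeat a plan $\pi$ of length $L$ a total of $J$ times, and that the only messages she hears are those of the last period, which reveal their true signals. Let $\tau$ be any pure $L$-period strategy of $i$, and let $\epsilon>0$. Prescribe that she repeat $\tau$ and report all her signals in the last period. For all large $J$, there is a transfer $x_i\ge0$ under which her incentives are strict and her expected payoff is $J(U_i^*(\pi)+\epsilon)$.
\end{lemma}

\begin{proof}
Let $G=U_i^*(\pi)-U_i(\tau,\pi)\ge0$. Let $\hat y_k$ consist of her reported signals for repetition $k$ and the actions that $\tau$ prescribes given those reports. Set
\[
x_i=J(G+\epsilon)\prod_{k\le J}\bigl(1+\phi(\hat y_k,\mathbf z_k)\bigr)\ \ge0 .
\]
Let $D$ be the number of repetitions with $\hat y_k\ne y_k$. Given her history and report, the mean of $x_i$ is at most $J(G+\epsilon)(1-c)^D$, with equality if $D=0$. This gives the stated payoff.

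Choose an integer $d\ge1$ with $(G+\epsilon)(1-c)^d\le\epsilon/2$. Consider a continuation that begins with a deviation at an information set on the path. A wrong action or a false report in repetition $k$ implies $\hat y_k\ne y_k$, so $D\ge1$ surely. Let $q$ be the conditional probability that she takes wrong actions in at least $d$ repetitions. Her expected transfer falls by at least
\[
J\bigl[q(G+\epsilon/2)+(1-q)c\epsilon\bigr].
\]

We now bound her gain in stage payoffs. In the current repetition it is at most $L\bar g$. In a later one, conditional on the past, it is at most $G$. It is also at most $L\bar g$ times the conditional probability of a wrong action in that repetition. Use the second bound until wrong actions have occurred in $d$ repetitions, and the first bound afterwards. The total expected gain is at most $(d+1)L\bar g+JGq$.

Her net loss is therefore at least $J\epsilon\min\{c,1/2\}-(d+1)L\bar g$, which exceeds $\eta+1$ for large $J$.
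\end{proof}

We now construct schemes for all directions. In the remaining lemmas, $Q$ is assumed to be nonempty.

\begin{lemma}\label{pos}
If $\lambda_j>0$ for some $j$, then for every $\epsilon>0$ some strict scheme satisfies (\ref{dir}).
\end{lemma}

\begin{proof}
Let $a$ maximize $\lambda\cdot g$. The players play $a$ for $T$ periods and are silent until the last, when they publicly report all their signals. With $\hat s$ denoting the reports, let $\phi_{i,t}=\phi_i^{a_{-i}}((a_i,\hat s_i^t),\hat s_{-i}^t)$. Define
\begin{align*}
F&=\Bigl(\sqrt T-\sum_t\phi_{j,t}\Bigr)^2+\sum_t(1-\phi_{j,t}^2)\\
&=2T-2\sqrt T\sum_t\phi_{j,t}+\sum_{t\ne r}\phi_{j,t}\phi_{j,r},
\end{align*}
and set
\[
x_i=\kappa\sum_t\phi_{i,t}\quad(i\ne j),\qquad
x_j=-\sum_{i\ne j}\frac{\lambda_i}{\lambda_j}x_i-\frac{\kappa'F}{\sqrt T},
\]
with positive constants $\kappa$ and $\kappa'$. The first expression for $F$ shows that $F\ge0$, so $\lambda\cdot x\le0$.

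For a deviating player, let $D\ge1$ be the number of periods for which her action or report is wrong. A player $i\ne j$ loses at least $(c\kappa-\bar g)E[D]$. Choose $\kappa$ with $c\kappa\ge\bar g+\eta+1$.

Given $j$'s history and report, the $\phi_{j,t}$ are independent and have nonpositive means. By the second expression for $F$, its conditional mean is at least $2T+2c\sqrt TD$, and it equals $2T$ if she complies. The rest of her payoff is a sum over periods of terms that depend only on that period's actions and reports. The range of each term is bounded by a constant $C$ that does not depend on $T$ or $\kappa'$.

Couple deviation with compliance by drawing in advance, for each remaining period, a signal profile for each of her actions. The terms then differ in at most $D$ periods. So she loses at least $(2c\kappa'-C)E[D]$. Choose $\kappa'$ with $2c\kappa'\ge C+\eta+1$.

The scheme is strict, and $\lambda\cdot u=\lambda\cdot g(a)-2\lambda_j\kappa'/\sqrt T$. Take $T$ large.
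\end{proof}

For two players, the remaining directions are handled by mutual punishment, in the spirit of Fudenberg and Maskin \cite{fm}.

\begin{lemma}\label{two}
If $n=2$ and $\lambda\le0$, then for every $\epsilon>0$ some strict scheme satisfies (\ref{dir}).
\end{lemma}

\begin{proof}
Let $\epsilon'=\epsilon/4$. Lemma \ref{plan} gives a plan that holds each player $i$ to an average of at most $w_i+\epsilon'$. Repeating a plan preserves this guarantee, so we may assume that the two plans have the same length. Each player repeats the plan against her opponent $J$ times and then reports her signals.

Apply Lemma \ref{reward} to both players, with $\tau$ the player's own plan. For large $J$, this gives a strict scheme with $x\ge0$ and $u_i\le w_i+2\epsilon'$. Since $\lambda\le0$, we have $\lambda\cdot x\le0$ and $\lambda\cdot u\ge\lambda\cdot w-\epsilon\ge\max_{v\in Q}\lambda\cdot v-\epsilon$.
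\end{proof}

\begin{lemma}\label{many}
If $n\ge3$ and $\lambda\le0$, then for every $\epsilon>0$ some strict scheme satisfies (\ref{dir}).
\end{lemma}

\begin{proof}
\emph{Case 1: $\lambda_i=-1$ for some $i$.} Take a plan $\pi$ from Lemma \ref{plan} with error $\epsilon/2$, and let $T=JL$. Player $i$ plays a constant action and reports her signals in period $T$. In each period $t<T$, every other player announces her signal in the confidential message that excludes $i$. These players repeat $\pi$, applied to the announced signals. In period $T$, each of them publicly announces her last signal and the full record of the confidential messages.

Compute $x_i$ as in Lemma \ref{reward}, with error $\epsilon/2$, using the record announced by one fixed punisher. For large $J$, player $i$'s incentives are strict, $x_i\ge0$ and $u_i\le w_i+\epsilon$. This gives (\ref{dir}), whatever the other transfers are.

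For each punisher $j$, fix another punisher $k$. Use $k$'s record and the signals reported in period $T$ to compute the reported signal profiles $\hat s^t$ and the prescribed action profiles $\hat a^t$. Set
\[
x_j=\kappa\sum_{t\le T}\phi_j^{\hat a_{-j}^t}\bigl((\hat a_j^t,\hat s_j^t),\hat s_{-j}^t\bigr)-\kappa\,\mathbf 1\{j\text{'s record differs from }k\text{'s}\}.
\]
If only $j$ deviates, then $\hat a_{-j}^t$ and $\hat s_{-j}^t$ are the true actions and signals. She announces $\hat s_j^t$ before hearing anything about $s_{-j}^t$. Condition on all play before period $t$ and on her action and signal in period $t$. The $t$th score then has mean zero if she played $\hat a_j^t$ and announces her true signal. Otherwise it has mean at most $-c$.

A deviation does not affect the scores of earlier periods. So any continuation that begins with a deviation, including a false record, lowers her expected transfer by at least $c\kappa$. Choose $\kappa$ with $c\kappa\ge T\bar g+\eta+1$.

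\emph{Case 2: $\lambda$ has at least two nonzero coordinates.} Here we use balanced transfers as in \cite{km,mop}. Let $T=1$. The players play a maximizer $a$ of $\lambda\cdot g$ and publicly report their signals. For each $j$, choose $k\ne j$ with $\lambda_k\ne0$, and let
\[
\xi_j=\kappa\log p(\hat s_{-jk}|\hat s_j,a)+\psi_j(\hat s_{-jk}).
\]
Different signals of $j$ induce different beliefs about $s_{-jk}$. By Gibbs' inequality, for large $\kappa$ every lie after the action $a_j$ lowers the conditional mean of $\xi_j$ by at least $\eta+1$.

The rank condition lets us assign the means of $\psi_j$ freely at $a$ and at the unilateral deviations of $j$ and $k$. Choose them so that two things hold. First, when everyone other than $k$ complies, $\xi_j$ has mean zero for every action of $k$. Second, after any $a_j'\ne a_j$, its mean under $j$'s best reporting rule is at most $-(\bar g+\eta+1)$.

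Give $\xi_j$ to $j$ and $-(\lambda_j/\lambda_k)\xi_j$ to $k$, and sum over $j$. The payment to $k$ does not depend on her report, and its mean does not depend on her action. So the scheme is strict, $\lambda\cdot x=0$, and $\lambda\cdot u=\lambda\cdot g(a)$.
\end{proof}

Lemmas \ref{pos}, \ref{two} and \ref{many} cover every direction. Theorem \ref{folk} now follows from Lemma \ref{decomp}.

\section{Discussion}

\textbf{An Example}

\medskip
Let $n=2$ and $A_1=A_2=\{0,1\}$, with $g_1(a)=\mathbf 1\{a_1=a_2\}$ and $g_2(a)=a_1$. Then $V=[0,1]^2$ and $v_1^p=1$. So player 1 receives exactly $1$ in every equilibrium in pure public strategies.

Signals lie in $\mathbb Z_3$ and are given by
\[
s_1=a_1+a_2+\zeta,\qquad s_2=s_1+(-1)^{a_1+a_2}\xi .
\]
The noise terms $\zeta$ and $\xi$ are independent. They take the values $0,1,-1$ with probabilities $(\frac13+2\gamma,\frac13-\gamma,\frac13-\gamma)$ and $(1-\epsilon-\epsilon^2,\epsilon,\epsilon^2)$, respectively. Here $0<\gamma\le\frac1{12}$ and $\epsilon>0$ is small.

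Each signal has its unique mode at $a_1+a_2$, which gives individual full rank. Given the opponent's action, a player's six beliefs assign masses of order $1$, $\epsilon$ and $\epsilon^2$ to the three signals, in the six possible ways. Suppose that one belief were a mixture of the others. The mixture would put weight $1-O(\epsilon)$ on the only other belief with the same least likely signal. But that belief has a different mode. So convex independence holds for small $\epsilon$, uniformly in $\gamma$.

Let $I(\alpha)$ be the mutual information between $a_2$ and $a_2+\zeta$ when $\Pr(a_2=1)=\alpha$, and let $I^*=I(1/2)$. Then $\Gamma_1(a_1,\alpha)=H(\xi)-I(\alpha)$. Since $I$ is concave, the minimum in (\ref{w}) is attained at some $\alpha\in\{0,\frac12,1\}$. It equals $\min\{1-\theta H(\xi),\ \frac12+\theta(I^*-H(\xi))\}$. Also $w_2=0$ by Lemma \ref{compare}. Hence, for every $\eta$,
\[
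\lim_{\delta\to1}E^\eta(\delta)=\Bigl[\,1-\tfrac12\min\{1,H(\xi)/I^*\},\ 1\,\Bigr]\times[0,1].
\]
Player 1's lowest payoff falls linearly in the entropy of the disagreement between the signals, until it reaches her mixed minmax.

\medskip
\noindent\textbf{Public Messages with Three or More Players}

\medskip
Confidential messages were used only in Case 1 of Lemma \ref{many}. Without them Theorem \ref{bound} still applies, but we do not determine the exact limit set. The construction does give an inner bound.

For each $i$, choose one punisher $j$ and constant actions for the remaining players. Let $w_i'$ be $i$'s entropy minmax in the resulting two-player game with signals $(s_i,s_j)$. Suppose that these games have individual full rank, in addition to the assumptions of Theorem \ref{folk}. The plan from Lemma \ref{plan} then needs no messages. So in Case 1 we can apply Lemma \ref{reward} to every player at once. This attains every compact subset of the interior of $\{v\in V:v\ge w'\}$ with public messages alone. By Lemma \ref{compare}, we can make $w_i'<v_i^p$ whenever one opponent can improve on a pure minmax profile by mixing.

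\medskip
\noindent\textbf{Incentives off the Path}

\medskip
Definition \ref{use} imposes the margin on the equilibrium path. In our equilibria it also holds after any history in which the player has not deviated during the current block. Full support lets her believe that her opponents have complied within that block, and earlier blocks matter only through the public continuation payoff. After a deviation of her own, she can be assigned a best continuation until the block ends. This makes the profile sequentially rational without changing its path. We claim no margin at those information sets. Theorem \ref{bound} applies to any stronger requirement, since it uses only that the equilibrium is pure.

\section*{Appendix}

\textbf{Proof of Lemma \ref{score}}

\medskip
\begin{proof}
We show by induction on $L$ that if $\beta_y=\sum_{y'}\mu(y')\beta_{y'}$ for a probability vector $\mu$, then $\mu(y)=1$. For $L=0$ there is only one history.

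Let $L\ge1$. Fix any $(z^1,\dots,z^{L-1})$, and let $b$ be the profile that $\pi$ then prescribes. This sequence has positive probability under every $\beta_{y'}$. Conditional on it, the law of $z^L$ under $\beta_{y'}$ is $p(\cdot|s_i',a_i',b)$, where $(a_i',s_i')$ is the last entry of $y'$. So the one-period belief for the last entry of $y$ is a mixture, with positive weights, of the one-period beliefs for the last entries of the histories in the support of $\mu$. By convex independence, all these histories have the same last entry $(a_i^L,s_i^L)$ as $y$.

Now divide the identity $\beta_y(\mathbf z)=\sum_{y'}\mu(y')\beta_{y'}(\mathbf z)$ by the common positive factor $p(s_i^L,z^L|a_i^L,\pi(z^1,\dots,z^{L-1}))$. This expresses the belief for the first $L-1$ entries of $y$ as a positive combination of the beliefs for the first $L-1$ entries of the histories in the support of $\mu$. The coefficients sum to one, since all these beliefs are probability vectors. By the induction hypothesis, the first $L-1$ entries also agree. Hence $\mu(y)=1$.

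Thus each $\beta_{\hat y}$ can be strictly separated from the other beliefs. That is, some function $\phi(\hat y,\cdot)$ has mean zero under $\beta_{\hat y}$ and negative mean under every other $\beta_y$. There are finitely many histories, so we can rescale these functions into $[-1,1]$ and choose a common $c$.
\end{proof}

\end{document}
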